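\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Cor}{Corollary}[section]
\newtheorem{Clm}{Claim}[section]
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\BigO}{\mathcal O}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\R}{\mathbb R}
\newcommand{\Reg}{\operatorname{Reg}}

\title{Meta-Learning Adversarial Bandit Regularizers\\ at the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to learn the initialization, step-size, and regularizer of online mirror descent (OMD) across $T$ adversarial bandit tasks.
Balcan, Harris, Khodak, and Wu reduce this to online learning of affine functions of Bregman divergences, for which they prove regret $\tilde\BigO(T^{3/4})$ under a bound $S$ on the Hessians of the regularizers.
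We determine the minimax regret of this problem.
For $k$ normalized regularizers in dimension $d\le T$ it is of order $\sqrt{T\log 2k}+\min\{\sqrt{dT},\sqrt S(dT)^{1/4}\}$, capped at $T$.
Thus the optimal rate is $\sqrt T$, it needs no smoothness, and the Hessian enters only at order $T^{1/4}$.
The upper and lower bounds match up to absolute constants if the Hessian bound is global, and up to a factor $\sqrt{\log T}$ in the last term if it holds only on the domain.
For $d$-armed bandits with $m$ rounds per task, we reduce the cost of adapting to the Tsallis entropy of the estimated optima from $\tilde\BigO(((dm)^{3/4}+d\sqrt m)/T^{1/4})$ per task to $\tilde\BigO(d\sqrt{m/T})$, with high probability.
We also obtain the rate $T^{-1/2}$ for bandit linear optimization.
\end{abstract}

\section{Introduction}

A retailer who opens in a new city learns how customers respond to the offers it makes, but not how they would have responded to others.
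This is \emph{bandit feedback}.
The retailer has usually opened in other cities before, and if the same few offers worked in most of them, it should need less experimentation in the next.
\emph{Meta-learning} aims to obtain such savings automatically, without knowing beforehand whether the tasks are related.
How many tasks must a learner see before the savings appear?

For adversarial bandits this question was taken up by \citet{balcan2022meta}.
They run online mirror descent (OMD) on each of $T$ tasks of $m$ rounds, and they set its initialization $x$, step-size $\eta$, and remaining hyperparameters $\theta$ by online learning of the regret-upper-bounds
\begin{equation}\label{eq:rub}
U_t(x,\eta,\theta)=\frac{B_\theta(z_t^\theta\|x)}\eta+(\eta G_\theta^2+C_\theta)m .
\end{equation}
Here $B_\theta$ is the Bregman divergence of a regularizer on a subset of $\R^d$, and $z_t^\theta$ is an estimated optimum of task $t$.
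Their main theorem, from which they derive all of their bandit guarantees, gives regret $\tilde\BigO(T^{3/4})$ on these losses.
The later algorithm of \citet{khodak2023meta} has the same exponent, and to our knowledge it has not been improved.
Both results also need a bound $S$ on the Hessians of the regularizers, which is very large for those used by bandit methods.

We find the optimal form of this theorem.
Suppose there are $k$ values of $\theta$, the divergences are at most $D^2$, the domains have diameter at most $K$, and $G_\theta\le G$.
We show that the minimax regret on the losses \eqref{eq:rub} is $\Theta(G\sqrt m\,\mathcal R)$, where
\begin{equation}\label{eq:rate}
\mathcal R=\min\left\{DT,\ D\sqrt{T\log2k}+\min\left\{D\sqrt{dT},\ K\sqrt{ST},\ K\sqrt S\,(dT)^{1/4}\right\}\right\}.
\end{equation}
The hidden constants are absolute when the Hessian bound holds on all of $\R^d$.
When it holds only on the domain, our upper bound has an extra factor $\sqrt{\log(eT)}$ in the last term.
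The choice $S=\infty$ is allowed, so $\sqrt T$ regret needs no Hessian bound at all.

Our contributions are the following:
\begin{enumerate}[noitemsep]
\item We give a meta-algorithm with this regret (Theorem~\ref{thm:meta}).
It initializes by following the leader of a smoothed regularizer, with the amount of smoothing tied to the current step-size.
A small increase of the step-sizes then lets it tune $\theta$ at the optimal cost.
\item We prove the matching lower bound for all values of the parameters (Theorem~\ref{thm:lower}).
We also show that initializing at the mean of past optima, as both earlier algorithms do, cannot attain \eqref{eq:rate} with any step-sizes.
\item For multi-armed bandits (MAB) we keep the leading term of past work and reduce the per-task overhead to $\tilde\BigO(d\sqrt{m/T})$ (Theorem~\ref{thm:mab}).
This falls below the single-task regret $\sqrt{dm}$ after $\tilde\BigO(d)$ tasks; the bound of \citet{khodak2023meta} needs about $dm+d^2$.
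For bandit linear optimization (BLO) with a fixed boundary offset we improve the rate from $T^{-1/4}$ to $T^{-1/2}$ (Theorem~\ref{thm:blo}).
\end{enumerate}

\section{Related work}

Tuning a within-task method by learning its regret-upper-bounds is the ARUBA framework of \citet{khodak2019adaptive}.
The results closest to ours are \citet[Theorem~3.1]{balcan2022meta} and its successor \citet[Theorem~2.1]{khodak2023meta}.
The latter gives $\tilde\BigO(\sqrt T)$ regret when $\theta$ is not tuned, but that bound grows with $S$ and with the inverse of the comparator's step-size.
\citet{osadchiy2022online} and \citet{khodak2023meta} also replace estimated optima by true optima under a gap assumption, and \citet{azizi2022non} compete with a subset of arms of given size.
We keep the similarity measures of \citet{balcan2022meta} and study the cost of adapting to them.

Predicting under a single Bregman divergence is online learning with a proper loss, as studied in the work on U-calibration \citep{kleinberg2023u,luo2024optimal,frongillo2026toward,dewasurendra2026dirichlet}.
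There, perturbing the empirical mean gives the optimal regret $\sqrt{dT}$ for bounded losses on $d$ outcomes, while V-shaped losses give the lower bound and defeat follow-the-leader \citep{luo2024optimal}.
Two of our hard instances are smoothed V-shaped losses.
An additive bound of $\sqrt{dT}$ is not enough for \eqref{eq:rub}: optimizing $\eta$ takes the square root of $T$ times the total divergence, so on very similar tasks it again gives $T^{3/4}$.

Our tools have several precedents.
We use the perturbed leader of \citet{kalai2005efficient} in the smoothing form of \citet{abernethy2014online}.
That privacy noise, such as the norm noise of \citet{hardt2010geometry}, leads to small-loss bounds is the approach of \citet{abernethy2019online}.
\citet[Proposition~F.4]{mayo2026minimax} proves such a bound for linear losses on general convex bodies, and our Lemma~\ref{lem:norm} is an analogue for Bregman divergences.
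The step-size rule is self-confident tuning \citep{auer2002adaptive}.
The weights over $\theta$ use optimism \citep{rakhlin2013online} and a second-order correction in the spirit of \citet{cesabianchi2007improved}.
The new steps are absorbing that correction into the step-size, and coupling Gaussian smoothing to the step-size to obtain the term $(dT)^{1/4}$.

\section{Learning regularizers at the optimal rate}\label{sec:setup}

Let $\Theta$ be a set of $k$ hyperparameters.
Each $\theta\in\Theta$ comes with a compact convex set $\K_\theta\subset\R^d$, a {\bf regularizer} $\phi_\theta$ that is convex and continuously differentiable on a neighborhood of $\K_\theta$, and constants $G_\theta,D_\theta>0$ and $C_\theta\ge0$.
We write $B_f(x\|y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$ and $B_\theta=B_{\phi_\theta}$, and we assume $B_\theta\le D_\theta^2$ on $\K_\theta\times\K_\theta$.
Let $D=\max_\theta D_\theta$, $G=\max_\theta G_\theta$, and $\Lambda=\max_\theta D_\theta G_\theta\le DG$, and let $K>0$ bound the Euclidean diameters of the sets $\K_\theta$.
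All of these, and $T$, are known to the learner.

An instance is {\bf $S$-smooth} if each $\phi_\theta$ has a continuous Hessian with $\|\nabla^2\phi_\theta\|_2\le S$ on $\K_\theta$; this is the assumption of past work.
It is {\bf globally $S$-smooth} if each $\phi_\theta$ is convex on $\R^d$ with an $S$-Lipschitz gradient.
Full proofs are in the Appendix.

\subsection{Regret-upper-bounds as losses}

Before task $t$ the meta-learner chooses a distribution $p_t$ on $\Theta$ and, for each $\theta$, an initialization $x_t^\theta\in\K_\theta$ and a step-size $\eta_t^\theta>0$.
It then sees {\bf targets} $z_t^\theta\in\K_\theta$, which define the loss \eqref{eq:rub}.
Its regret is
\begin{equation}
\Reg_T=\sum_{t=1}^T\sum_{\theta\in\Theta}p_t(\theta)U_t(x_t^\theta,\eta_t^\theta,\theta)-\inf_{\theta\in\Theta,\,x\in\K_\theta,\,\eta>0}\sum_{t=1}^TU_t(x,\eta,\theta).
\end{equation}
In \citet{balcan2022meta}, $\theta=(\beta,\varepsilon)$ consists of a regularizer parameter and a boundary offset, $C_\theta=C\varepsilon$, and $z_t^\theta$ minimizes the estimated cumulative loss of task $t$ over the offset domain.

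Let $\bar z_t^\theta$ be the mean of the first $t$ targets, with $\bar z_0^\theta\in\K_\theta$ arbitrary.
The {\bf task-similarity} $V_\theta$ is defined by $V_\theta^2=\frac1T\sum_t\phi_\theta(z_t^\theta)-\phi_\theta(\bar z_T^\theta)$.
Expanding the divergences gives $\frac1T\sum_tB_\theta(z_t^\theta\|x)=V_\theta^2+B_\theta(\bar z_T^\theta\|x)$, and so
\begin{equation}\label{eq:comp}
\inf_{x,\eta}\sum_{t=1}^TU_t(x,\eta,\theta)=T\left(2G_\theta V_\theta\sqrt m+C_\theta m\right).
\end{equation}
When tasks are similar the best step-size is close to zero, and there one unusual task has an enormous loss.
Past work keeps the step-size above a floor proportional to a parameter $\rho$.
This costs $\rho T$ in bias and $\sqrt T/\rho$ in multiplicative weights, which is the source of the rate $T^{3/4}$.

\subsection{A meta-algorithm that follows the smoothed leader}

We first describe the learner for a single $\theta$ and drop that index, so that $D$ stands for $D_\theta$.
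It outputs a normalized step-size $h_t$ and the initialization
\begin{equation}\label{eq:init}
x_t\in\argmin_{x\in\K}\ \phi(x)-\big\langle\E_\xi\nabla f(\bar z_{t-1}+\tau_t\xi),\,x\big\rangle ,
\end{equation}
where $f$ is a convex function that extends or approximates $\phi$, $\xi$ is a noise vector, and $\tau_t$ is a smoothing radius.
Since the noise is averaged out, $x_t$ is deterministic.
To set $h_t$ and $\tau_t$ we use the notation
\[
b_t=B_\phi(z_t\|x_t),\qquad j_t(f)=f(z_t)+(t-1)f(\bar z_{t-1})-tf(\bar z_t),\qquad g_t(A,a)=\sqrt{\frac{A+\sum_{s<t}a_s}t}
\]
for a number $A>0$ and a nonnegative sequence $a$.
There is one schedule for each term of the inner minimum in \eqref{eq:rate}.
\begin{enumerate}
\item {\bf Norm noise.}
Work in the affine hull of $\K$, let $\|\cdot\|$ be the norm with unit ball $\K-\K$, and subtract a linear function from $\phi$ so that $\nabla\phi(\bar z_0)=0$.
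Let $\xi$ have density proportional to $e^{-\|\xi\|}$, and set
\[
f(y)=\min_{x\in\K}\phi(x)+2D^2\|y-x\|,\qquad h_t=g_t(D^2,b),\qquad\tau_t=\frac{h_t}{D\sqrt{dt}} .
\]
\item {\bf No noise.}
Set $x_t=\bar z_{t-1}$ and $h_t=g_t(D^2,j(\phi))+K\sqrt{S/t}$.
\item {\bf Gaussian noise.}
On a globally $S$-smooth instance take $\tilde S=S$ and $f=\phi$.
On an $S$-smooth one take $\tilde S=S\log(eT)$ and the function $f$ of Lemma~\ref{lem:extend}.
Let $\xi\sim\mathcal N(0,K^2I_d)$, $P=\tilde SK^2$, and $u_t=\sqrt P\,d^{1/4}t^{-3/4}$, and set
\[
w_t=g_t\Big(D^2+\frac PT,\,j(f)\Big)+6u_t,\qquad h_t=w_t+6u_t,\qquad\tau_t=\min\left\{\Big(\frac{w_t^2}{Pdt}\Big)^{1/3},\frac1{\sqrt{dt}}\right\}.
\]
\end{enumerate}
Both noisy schedules smooth less when the step-size is small, because any bias in the initialization is divided by the step-size.
Algorithm~\ref{alg:meta} runs one such learner for each $\theta$.
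It scores them at their nominal step-sizes $\check\eta_t^\theta$, but outputs slightly larger ones.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{hyperparameters $\Theta$, one of the three schedules, meta-step-size $\alpha>0$}
\For{task $t=1,\dots,T$}{
 \For{$\theta\in\Theta$}{
  get $x_t^\theta$ and $h_t^\theta$ from the schedule applied to $z_1^\theta,\dots,z_{t-1}^\theta$\;
  $\check\eta_t^\theta\gets h_t^\theta/(G_\theta\sqrt m)$\tcp*{nominal step-size}
  $\eta_t^\theta\gets\check\eta_t^\theta+2\alpha D_\theta^2$\tcp*{step-size that is used}
  $p_t(\theta)\gets\exp\left(-\alpha(\check\eta_t^\theta G_\theta^2+C_\theta)m-\alpha\sum_{s<t}U_s(x_s^\theta,\check\eta_s^\theta,\theta)\right)$\;
 }
 normalize $p_t$, output it together with $(x_t^\theta,\eta_t^\theta)_{\theta\in\Theta}$, and observe $(z_t^\theta)_{\theta\in\Theta}$\;
}
\caption{\label{alg:meta}Tuning OMD with smoothed leaders and shifted step-sizes.}
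\end{algorithm}

\begin{Thm}\label{thm:meta}
On every sequence of targets, Algorithm~\ref{alg:meta} with $\alpha=\frac1\Lambda\sqrt{\frac{\log2k}{2mT}}$ satisfies
\begin{equation}\label{eq:main}
\frac{\Reg_T}{\sqrt m}\le3\Lambda\sqrt{T\log2k}+
\begin{cases}
12\Lambda\sqrt{dT}&\text{with norm noise,}\\
3\Lambda\sqrt T+3GK\sqrt{ST}&\text{with no noise,}\\
3\Lambda\sqrt T+67GK\sqrt{\tilde S}\,(dT)^{1/4}&\text{with Gaussian noise.}
\end{cases}
\end{equation}
The first case holds for every instance, and the other two for $S$-smooth or globally $S$-smooth instances.
Suppose moreover that $\theta_t\sim p_t$ is sampled, and that the targets of task $t$ are independent of this draw given the past.
Then with probability at least $1-\delta$ the same bound holds for the regret of the sampled triples $(x_t^{\theta_t},\eta_t^{\theta_t},\theta_t)$, after replacing $\log2k$ by $\log(4k/\delta^2)$ in both $\alpha$ and \eqref{eq:main}.
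\end{Thm}
\begin{proof}[Proof sketch]
For one $\theta$ we show that $\sum_t(b_t/h_t+h_t)$ is close to $2TV$.
The terms $j_t(\phi)$ sum to $TV^2$, and the rule $g_t$ tracks the best step-size for any bounded sequence.
Smoothing makes the instability of the leader small whenever its loss is small, which is what permits division by a small $h_t$.
To combine the learners, note that exponential weights controls the damped loss $\ell/(1+2\alpha\ell)$ for losses $\ell\ge0$ of any size.
For $\ell=b/\check\eta$ the damped loss is $b/(\check\eta+2\alpha b)$, which is at least the actual loss at step-size $\check\eta+2\alpha D_\theta^2$.
The shift costs at most $2\alpha\Lambda^2m$ per task.
\end{proof}

The best schedule can be chosen in advance.
Also, always playing the $\theta$ with smallest $C_\theta$ at step-size $D_\theta/(G_\theta\sqrt m)$ has regret at most $2\Lambda T\sqrt m$.
Together these give the upper bound in \eqref{eq:rate}.
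Continuous hyperparameters are handled by a grid, under a Lipschitz condition of the kind past work uses for that purpose.

\begin{Cor}\label{cor:cont}
Let $\theta=(\beta,\varepsilon)$ range over a box in $[0,1]^2$, with $C_\theta=C\varepsilon$ and $D,G\ge1$.
Suppose that $G_\theta$ and $V_\theta^2$ are $L$-Lipschitz in $\theta$ for the maximum norm, and let $N=\lceil(1+L+C\sqrt m)T\rceil$.
Then Algorithm~\ref{alg:meta} on a uniform grid of $(N+1)^2$ points has regret, against the whole box, at most
\[
\BigO\left(DG\sqrt{mT\log2N}+G\sqrt m\,\min\left\{D\sqrt{dT},\,K\sqrt{ST},\,K\sqrt{\tilde S}\,(dT)^{1/4}\right\}\right).
\]
\end{Cor}

For comparison, with $M=G/\min_\theta G_\theta$ the bound of \citet[Theorem~3.1]{balcan2022meta} is
\[
\tilde\BigO\left(\Big(C\sqrt m+DG\Big(\frac1\rho+M\Big)\Big)\sqrt{mT}+\frac{SK^2G\sqrt m}{\rho D}+\rho DGT\sqrt m\right).
\]
For every $\rho$ this is at least of order $DG\sqrt m\,T^{3/4}+GK\sqrt{SmT}$.
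Corollary~\ref{cor:cont} lowers the exponent of $T$ in the first term to $1/2$ and, for fixed $d$, in the second to $1/4$.
It also removes $M$ and makes the dependence on $C$ logarithmic.

\subsection{Matching lower bounds}

Smoothness already implies $B_\theta\le SK^2/2$, so the condition on $D$ below loses no generality.

\begin{Thm}\label{thm:lower}
Let $d,k,m,T\ge1$, $G,K>0$, $S\in(0,\infty]$, and $0<D^2\le SK^2/2$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item There is an instance with these parameters, both $S$-smooth and globally $S$-smooth, on which every randomized learner has expected regret at least $\frac1{32}G\sqrt m\,\mathcal R$ for some sequence of targets fixed in advance.
\item If $T\ge7$, there is such an instance with $d=k=1$ and a sequence of targets on which every learner that plays $x_t=\bar z_{t-1}$ for $t\ge2$ has regret $\Omega(G\sqrt m\min\{DT,K\sqrt{ST}\})$.
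\end{enumerate}
\end{Thm}

Part~(ii) shows that a better analysis of the earlier algorithms would not suffice.
When $SK^2/D^2$ is of order $T$, their regret is linear even in one dimension, while the minimax regret is of order $\sqrt T$.

\section{Multi-armed bandits}\label{sec:mab}

In our first application the learner picks an arm $a_{t,i}\in[d]$, $d\ge2$, on round $i$ of task $t$ and sees only its loss $\ell_{t,i}(a_{t,i})\in[0,1]$.
The losses of a task are fixed when it begins and may depend on earlier tasks; $a_t^\ast$ denotes a best arm for them.
We draw $a_{t,i}$ from a point $x_{t,i}$ of the simplex $\triangle$ and use the estimators $\hat\ell_{t,i}(a)=\ell_{t,i}(a)1_{a_{t,i}=a}/(x_{t,i}(a)+\gamma)$ of \citet{neu2015explore}.
Let $\hat a_t$ minimize $\sum_i\hat\ell_{t,i}$, and let $\hat\mu$ be the empirical distribution of $\hat a_1,\dots,\hat a_T$.
As in \citet{balcan2022meta}, similarity is measured by $\hat H_\beta=H_\beta(\hat\mu)$, where $H_\beta(x)=(\sum_ax(a)^\beta-1)/(1-\beta)$ is the Tsallis entropy and $H_1$ is the Shannon entropy.

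We make two changes to their base-learner.
First, Tsallis divergences with $\beta<1$ grow polynomially near the boundary, which would make $\Lambda$ large.
We therefore use $\phi_\beta(x)=\sum_a\varphi_\beta(x(a))$ with
\begin{equation}\label{eq:hybrid}
\varphi_\beta''(u)=\frac\beta u\max\Big\{u,\frac1d\Big\}^{\beta-1}.
\end{equation}
This has the curvature of the Tsallis entropy above $1/d$ and that of a multiple of the Shannon entropy below.
Since norm noise does not involve $S$, we can then take a very small boundary offset $\varepsilon$ at logarithmic cost.

Second, we do not sample a regularizer.
In a bandit task the target is computed from the run, so it can depend on the sampled $\theta_t$, and then no general guarantee for sampling is possible.
To see this, take $k=2$, $\phi_\theta(x)=x^2$ on $[-1,1]$, $G_\theta\sqrt m=1$, and $C_\theta=0$.
Give the sampled $\theta_t$ the endpoint farther from its initialization, and give the other hyperparameter the target $0$.
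The learner loses at least $2$ per task, while the less often sampled hyperparameter loses at most $\sqrt2$ on average.
We avoid the problem by \emph{averaging} the regularizers, so that only the deterministic bound \eqref{eq:main} is needed.

Concretely, let $\Theta=\{1/k,2/k,\dots,1\}$, $\K_\beta=\{x\in\triangle:\min_ax(a)\ge\varepsilon/d\}$, $G_\beta^2=d^\beta/\beta$, $D_\beta^2=\beta d^{1-\beta}\log(d/\varepsilon)$, and $C_\beta=0$.
On task $t$ we
\begin{enumerate}[noitemsep]
\item get $p_t$ and $(x_t^\beta,\eta_t^\beta)_{\beta\in\Theta}$ from Algorithm~\ref{alg:meta} with norm noise;
\item set $R_t(x)=\sum_\beta p_t(\beta)B_\beta(x\|x_t^\beta)/\eta_t^\beta$ and use $x_{t,i}=\argmin_{x\in\triangle}R_t(x)+\sum_{j<i}\langle\hat\ell_{t,j},x\rangle$;
\item return the target $z_t=(1-\varepsilon)\mathbf e_{\hat a_t}+\varepsilon\mathbf 1/d$ for every $\beta$.
\end{enumerate}

\begin{Thm}\label{thm:mab}
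Let $\delta\in(0,1)$, $k=\lceil\sqrt T\log d\rceil$, $\varepsilon=\frac1{2mT}$, and $\gamma=\sqrt{\frac{\log(1/\delta)}{dmT}}$.
With probability at least $1-\delta$, the task-averaged regret $\frac1T\sum_{t,i}\big(\ell_{t,i}(a_{t,i})-\ell_{t,i}(a_t^\ast)\big)$ of this procedure is at most
\begin{equation}\label{eq:mab}
2\inf_{\beta\in(0,1]}\sqrt{\hat H_\beta d^\beta m/\beta}+\BigO\left(\sqrt{\frac{dm}T\Big((d+\log T)\log(2dmT)+\log\frac1\delta\Big)}\right).
\end{equation}
\end{Thm}

The first term has the same form and constant as in past work; as there, $\hat H_\beta$ is computed from the algorithm's own estimates.
Over the full range of $\beta$, the second term decays as $T^{-\beta/6}$ in \citet[Corollary~4.1]{balcan2022meta}, and it is $\tilde\BigO(((dm)^{3/4}+d\sqrt m)/T^{1/4})$ in \citet[Corollary~3.1]{khodak2023meta}.
Ours is $\tilde\BigO(d\sqrt{m/T})$.

The coefficient $d\sqrt m$ of $T^{-1/2}$ cannot be reduced by more than logarithmic factors.
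For $m\ge d$, independent copies of the hard instance of \citet[Theorem~5.1]{auer2002exp3} force expected regret $\sqrt{dm}/20$ on every task.
Now let $T=\lfloor cd\rfloor\ge1$ for a small constant $c$.
Then $\hat\mu$ has at most $T$ atoms, so $\beta=1/\log(d/T)$ gives $\hat H_\beta d^\beta/\beta\le2eT\log(d/T)$, and the first term of \eqref{eq:mab} is at most $\sqrt{dm}/40$.
For $\delta\le1/(100m)$, any valid second term is therefore $\Omega(\sqrt{dm})=\Omega(d\sqrt{m/T})$ at this value of $T$.

\section{Bandit linear optimization}\label{sec:blo}

In our second application the learner plays $x_{t,i}$ in a convex body $\K\subset\R^d$ and sees $\langle\ell_{t,i},x_{t,i}\rangle$, where $|\langle\ell_{t,i},\cdot\rangle|\le1$ on $\K$.
Losses are again fixed at the start of each task, and $x_t^\ast$ is a best point for them.
Let $\phi$ be a self-concordant barrier for $\K$ with minimizer $x_0$.
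For an offset $\varepsilon\in(0,1]$ let $\K_\varepsilon=x_0+(\K-x_0)/(1+\varepsilon)$, and let $D_\varepsilon^2$ and $S_\varepsilon$ bound $B_\phi$ and $\|\nabla^2\phi\|_2$ on this set.

The base-learner is that of \citet{abernethy2008competing}.
On task $t$ we
\begin{enumerate}[noitemsep]
\item get $(x_t,\eta_t)$ from Algorithm~\ref{alg:meta} on $\K_\varepsilon$, with $k=1$, $G=2d$, and $C_\theta=0$;
\item on round $i$ compute $y_i=\argmin_xB_\phi(x\|x_t)/\eta_t+\sum_{j<i}\langle\hat\ell_{t,j},x\rangle$ and $A_i=\nabla^2\phi(y_i)$, draw $v_i$ uniformly from an orthonormal eigenbasis of $A_i$ and its negatives, play $x_{t,i}=y_i+A_i^{-1/2}v_i$, and set $\hat\ell_{t,i}=d\langle\ell_{t,i},x_{t,i}\rangle A_i^{1/2}v_i$;
\item return as target $z_t$ an extreme point of $\K_\varepsilon$ that minimizes $\sum_i\langle\hat\ell_{t,i},\cdot\rangle$.
\end{enumerate}

\begin{Thm}\label{thm:blo}
Let $\hat V_\varepsilon^2=\frac1T\sum_t\phi(z_t)-\phi(\bar z_T)$.
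With the better of the two noisy schedules, the expected task-averaged regret $\E\frac1T\sum_{t,i}\langle\ell_{t,i},x_{t,i}-x_t^\ast\rangle$ is at most
\[
4d\sqrt m\,\E\hat V_\varepsilon+2\varepsilon m+\BigO\left(d\sqrt m\,\min\left\{D_\varepsilon\sqrt{\frac dT},\ \frac{D_\varepsilon}{\sqrt T}+\frac{Kd^{1/4}\sqrt{S_\varepsilon\log(eT)}}{T^{3/4}}\right\}\right).
\]
\end{Thm}

\begin{Cor}\label{cor:ball}
Let $\K$ be the unit ball, $\phi(x)=-\log(1-\|x\|_2^2)$, $\varepsilon=1/m$, and $r=1/(1+\varepsilon)$.
Then the expected task-averaged regret is at most
\[
4d\,\E\sqrt{m\log\frac{1-\|\bar z_T\|_2^2}{1-r^2}}+2+\BigO\left(\frac{d^{3/2}m}{\sqrt T}\right).
\]
\end{Cor}

The first term vanishes when the estimated optima coincide.
The last replaces the term $\tilde\BigO(dm^2/T^{1/4})$ of \citet[Corollary~5.1]{balcan2022meta}.
Their statement also tunes $\varepsilon$, by sampling it, and we do not recover that feature.
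Sampling meets the dependence problem of Section~\ref{sec:mab}, and our averaging argument needs a target common to all hyperparameters.

\section{Conclusion}

We determined the minimax regret of learning the initialization, step-size, and regularizer of OMD from its regret-upper-bounds, and we used the result to obtain $T^{-1/2}$ rates for meta-learning multi-armed and linear bandits.

Several questions remain.
We do not know whether the factor $\sqrt{\log T}$ is needed when the Hessian is bounded only on the domain.
We treat the expectation in \eqref{eq:init} as exact and have not studied the cost of approximating it.
Finally, Theorem~\ref{thm:lower} concerns the losses \eqref{eq:rub}.
It does not settle the optimal dependence on $T$ of the bandit regret itself, and our bandit bounds still measure similarity through estimated optima.

\appendix

\section{Proof of Theorem~\ref{thm:meta}}

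\begin{proof}
Write $b_t^\theta=B_\theta(z_t^\theta\|x_t^\theta)$.
The nominal loss of $\theta$ is
\[
\check U_t(\theta)=U_t(x_t^\theta,\check\eta_t^\theta,\theta)=G_\theta\sqrt m\left(\frac{b_t^\theta}{h_t^\theta}+h_t^\theta\right)+C_\theta m .
\]
By Lemma~\ref{lem:norm}, \ref{lem:none}, or \ref{lem:gauss}, according to the schedule, $\sum_t\check U_t(\theta)$ exceeds \eqref{eq:comp} by at most $\sqrt m$ times the corresponding case of \eqref{eq:main}.
It remains to compete with $\min_\theta\sum_t\check U_t(\theta)$.

Define the following functions of $\theta$, and let $\E_t$ denote the average over $\theta\sim p_t$:
\[
v_t=(\check\eta_t^\theta G_\theta^2+C_\theta)m,\qquad s_t=\alpha b_t^\theta/\check\eta_t^\theta,\qquad y_t=b_t^\theta/\eta_t^\theta .
\]
Let $W_t=\sum_\theta\exp(-\alpha\sum_{t'\le t}\check U_{t'}(\theta))$.
Since $\alpha\check U_t=s_t+\alpha v_t$, the definition of $p_t$ gives $W_t/W_{t-1}=\E_te^{-s_t}/\E_te^{\alpha v_t}$.
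From $b_t^\theta\le D_\theta^2$ we get $\alpha y_t\le s_t/(1+2s_t)$, and so
\[
e^{\alpha y_t}\le\frac1{1-\alpha y_t}\le2-\frac1{1+s_t}\le2-e^{-s_t}.
\]
As $(2-a)a\le1$ for all $a$, it follows that $\E_te^{\alpha y_t}\cdot\E_te^{-s_t}\le1$.
Therefore
\begin{equation}\label{eq:mw}
\frac1\alpha\sum_{t=1}^T\left(\log\E_te^{\alpha y_t}+\log\E_te^{\alpha v_t}\right)\le\frac1\alpha\log\frac{W_0}{W_T}\le\frac{\log k}\alpha+\min_\theta\sum_{t=1}^T\check U_t(\theta).
\end{equation}
By Jensen's inequality the left side is at least $\sum_t\E_t(y_t+v_t)$, and $U_t(x_t^\theta,\eta_t^\theta,\theta)\le y_t+v_t+2\alpha\Lambda^2m$.
So the algorithm's loss exceeds the best nominal loss by at most $\frac{\log k}\alpha+2\alpha\Lambda^2mT\le3\Lambda\sqrt{mT\log2k}$.
This proves \eqref{eq:main}.

For the sampled version, the independence assumption implies that $\prod_te^{\alpha y_t(\theta_t)}/\E_te^{\alpha y_t}$ has mean one, and likewise with $v_t$ in place of $y_t$.
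By Markov's inequality, with probability at least $1-\delta$ both products are at most $2/\delta$.
On this event $\sum_t(y_t(\theta_t)+v_t(\theta_t))$ exceeds the left side of \eqref{eq:mw} by at most $\frac2\alpha\log\frac2\delta$.
We conclude as before, using $\log k+2\log\frac2\delta=\log\frac{4k}{\delta^2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cont}]
Every $\theta$ is within $1/N$ of a grid point.
Moving to that point changes $V_\theta$ by at most $\sqrt{L/N}$, $G_\theta$ by at most $L/N$, and $C_\theta$ by at most $C/N$.
Since $V_\theta\le D$, the value \eqref{eq:comp} changes by at most $T(2G\sqrt{mL/N}+2DL\sqrt m/N+Cm/N)\le5DG\sqrt{mT}$.
Now apply Theorem~\ref{thm:meta}.
\end{proof}

In the rest of this section $\theta$ is fixed and dropped.
For convex $f$ we have $j_t(f)\ge0$ and $\sum_{t\le T}j_t(f)=\sum_tf(z_t)-Tf(\bar z_T)$, so that $\sum_tj_t(\phi)=TV^2$.
Adding an affine function to $f$ does not change $j_t(f)$.
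Hence, for differentiable $f$,
\begin{equation}\label{eq:j}
j_t(f)=B_f(z_t\|\bar z_{t-1})-tB_f(\bar z_t\|\bar z_{t-1}),
\end{equation}
and in particular $j_t(\phi)\le D^2$.

\begin{Clm}\label{clm:step}
If $a_1,\dots,a_T\in[0,A]$ and $g_t=g_t(A,a)$, then $\sum_t(a_t/g_t+g_t)\le2\sqrt{T(A+\sum_ta_t)}+\sqrt{AT}$.
\end{Clm}
\begin{proof}
Let $A_t=A+\sum_{s\le t}a_s$. Then
\[
2\sqrt{tA_t}-2\sqrt{(t-1)A_{t-1}}=2\sqrt t\big(\sqrt{A_t}-\sqrt{A_{t-1}}\big)+2\big(\sqrt t-\sqrt{t-1}\big)\sqrt{A_{t-1}}\ge a_t\sqrt{t/A_t}+g_t .
\]
Also $a_t/g_t-a_t\sqrt{t/A_t}\le A\sqrt T(A_{t-1}^{-1/2}-A_t^{-1/2})$.
Both bounds telescope.
\end{proof}

\begin{Clm}\label{clm:proj}
Let $\lambda$ be an affine function with slope $y$ such that $\lambda\le\phi$ on $\K$, and let $x$ minimize $\phi-\langle y,\cdot\rangle$ over $\K$.
Then $B_\phi(z\|x)\le\phi(z)-\lambda(z)$ for all $z\in\K$.
\end{Clm}
\begin{proof}
By first-order optimality, $\phi(x)+\langle\nabla\phi(x),z-x\rangle\ge\lambda(x)+\langle y,z-x\rangle=\lambda(z)$.
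\end{proof}

\begin{Lem}\label{lem:norm}
With norm noise, $\sum_t(b_t/h_t+h_t)\le2TV+12D\sqrt{dT}$.
\end{Lem}
\begin{proof}
Since $\nabla\phi(\bar z_0)=0$, all $x,z,z'\in\K$ satisfy
\[
\langle\nabla\phi(x),z-z'\rangle=B_\phi(z\|\bar z_0)-B_\phi(z'\|\bar z_0)-B_\phi(z\|x)+B_\phi(z'\|x)\le2D^2 .
\]
Thus $\phi$ is $2D^2$-Lipschitz for $\|\cdot\|$.
It follows that $f$ is convex, $2D^2$-Lipschitz, and equal to $\phi$ on $\K$; in particular it is differentiable almost everywhere.
The noise is symmetric, and $\|\xi\|$ has a Gamma distribution with mean $\dim\K\le d$.
Let $A_t=D^2+\sum_{s\le t}b_s$ and $n_t=t\tau_t=\sqrt{A_{t-1}/(dD^2)}$, a nondecreasing sequence.

The expected tangent plane of $f$ at $\bar z_{t-1}+\tau_t\xi$ lies below $\phi$ on $\K$, and its slope is the vector in \eqref{eq:init}.
Moreover $\|\bar z_t-\bar z_{t-1}\|\le1/t=\tau_t/n_t$.
Claim~\ref{clm:proj} and a comparison of densities therefore give
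\[
b_t\le\E B_f(z_t\|\bar z_{t-1}+\tau_t\xi)\le e^{1/n_t}\,\E B_f(z_t\|\bar z_t+\tau_t\xi).
\]
For $t\ge2$ let $y=\bar z_t+n_t\xi/t$ and $y'=\bar z_{t-1}+n_t\xi/(t-1)$.
Then $z_t-y=(t-1)(y-y')$, so convexity gives $B_f(z_t\|y)\le f(z_t)+(t-1)f(y')-tf(y)$.
Define $\Gamma_t(n)=t\,\E[f(\bar z_t+n\xi/t)-f(\bar z_t)]$.
Using $e^{-1/n_t}\ge1-1/n_t$ we obtain
\[
b_t-b_t/n_t\le j_t(\phi)+\Gamma_{t-1}(n_t)-\Gamma_t(n_t)\qquad(t\ge2).
\]
Each $\Gamma_t$ is nonnegative, vanishes at $0$, and is $2dD^2$-Lipschitz.
Pairing $\Gamma_t(n_{t+1})$ with $\Gamma_t(n_t)$ shows that the $\Gamma$ terms sum to at most $2dD^2n_T\le2D\sqrt{dA_T}$.
Since $A_{t-1}\ge\sum_{s\le t}b_s$, we also have $\sum_tb_t/n_t\le2D\sqrt{dA_T}$.
With $b_1\le D^2$ this yields $A_T\le2D^2+TV^2+4D\sqrt{dA_T}$, and hence $\sqrt{A_T}\le V\sqrt T+\sqrt2D+4D\sqrt d$.
Claim~\ref{clm:step} now bounds the sum in the statement by $2TV+(2\sqrt2+8\sqrt d+1)D\sqrt T$.
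\end{proof}

\begin{Lem}\label{lem:none}
With no noise, $\sum_t(b_t/h_t+h_t)\le2TV+3D\sqrt T+3K\sqrt{ST}$.
\end{Lem}
\begin{proof}
By \eqref{eq:j} and smoothness, $b_t\le j_t(\phi)+SK^2/(2t)$.
With $g_t=g_t(D^2,j(\phi))$ this gives $b_t/h_t+h_t\le j_t(\phi)/g_t+g_t+\frac32K\sqrt{S/t}$.
Sum over $t$ and apply Claim~\ref{clm:step}.
\end{proof}

\begin{Lem}\label{lem:gauss}
With Gaussian noise, $\sum_t(b_t/h_t+h_t)\le2TV+3D\sqrt T+67\sqrt P\,(dT)^{1/4}$.
\end{Lem}
\begin{proof}
Under either smoothness assumption, $f$ is convex on $\R^d$, has an $\tilde S$-Lipschitz gradient, and satisfies $\phi-P/T^2\le f\le\phi$ on $\K$.
Hence $j_t(f)\le D^2+P/T$ and $\sum_tj_t(f)\le TV^2+P/T$.
With $g_t=g_t(D^2+P/T,j(f))$, Claim~\ref{clm:step} gives
\begin{equation}\label{eq:base}
\sum_t\left(\frac{j_t(f)}{g_t}+g_t\right)\le2TV+3D\sqrt T+5\sqrt P .
\end{equation}
Let $n_t=t\tau_t=\min\{(tw_t/\sqrt{Pd})^{2/3},\sqrt{t/d}\}$ and $e_t=Pd\tau_t^2/2$.
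The sequence $tw_t$ is increasing, and therefore so is $n_t$.
The two upper bounds on $n_t$ imply
\begin{equation}\label{eq:w}
\frac1{w_t}\le\frac t{\sqrt{Pd}\,n_t^{3/2}}\qquad\text{and}\qquad\frac{e_t}{w_t}\le\frac{\sqrt{Pdn_t}}{2t}\le\frac{u_t}2 .
\end{equation}
Let $f_t(x)=\E f(x+\tau_t\xi)$, $F_t=f_t-f$, and $c_t=B_{f_t}(z_t\|\bar z_{t-1})$.
Convexity and smoothness give $0\le F_t\le e_t$.

\medskip\noindent\emph{Step 1: passing to the smoothed regularizer.}
The tangent plane of $f_t$ at $\bar z_{t-1}$, lowered by $e_t$, lies below $f$, and so below $\phi$ on $\K$.
Claim~\ref{clm:proj} gives $b_t\le\phi(z_t)-f_t(z_t)+c_t+e_t\le c_t+e_t+P/T^2$.
Using \eqref{eq:w}, $P/T^2\le u_t^2$, and $h_t\ge12u_t$, we get
\begin{equation}\label{eq:s1}
b_t/h_t\le c_t/h_t+u_t .
\end{equation}

\noindent\emph{Step 2: stability.}
We show that
\begin{equation}\label{eq:s2}
c_t/h_t\le j_t(f_t)/w_t+u_t .
\end{equation}
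Let $v=z_t-\bar z_{t-1}$ and $q(s)=v^\top\nabla^2f_t(\bar z_{t-1}+sv)v\in[0,P]$.
By Taylor's formula and \eqref{eq:j},
\[
c_t=\int_0^1(1-s)q(s)\,ds,\qquad r_t:=c_t-j_t(f_t)=t\int_0^{1/t}\Big(\frac1t-s\Big)q(s)\,ds\le\frac1{2t}\max_{[0,1/t]}q .
\]
If $n_t=\sqrt{t/d}$, then $r_t\le P/(2t)$ and \eqref{eq:w} give $r_t/w_t\le u_t/2$.
This implies \eqref{eq:s2}, since $h_t\ge w_t$.

Otherwise $n_t^{3/2}=tw_t/\sqrt{Pd}$, which is at least $(t/d)^{1/4}$ and less than $(t/d)^{3/4}$.
Hence $t>d$ and $1\le n_t\le t$, that is, $1/t\le\tau_t\le1$.
As $\nabla f$ is Lipschitz, $Q=v^\top\nabla^2f\,v\in[0,P]$ is defined almost everywhere, and $q(s)=\E Q(\bar z_{t-1}+sv+\tau_t\xi)$.
For $s,s'\in[0,\tau_t]$, the two Gaussians in this formula have covariance $\tau_t^2K^2I_d$ and means at most $\tau_tK$ apart.
The density of the first relative to the second thus has fourth moment at most $e^6$ under the second.
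H\"older's inequality with exponents $4$ and $4/3$, together with $Q^{4/3}\le P^{1/3}Q$, yields
\[
q(s)\le e^{3/2}P^{1/4}q(s')^{3/4}.
\]
Choose $s'$ to minimize $q$ on $[0,\tau_t]$, so that $c_t\ge\tau_tq(s')/2$.
Since $2^{-1/4}e^{3/2}<4$ and $\tau_t^3=w_t^2/(Pdt)$,
\[
\frac{r_t}{w_t}\le\frac{4P^{1/4}}{tw_t}\Big(\frac{c_t}{\tau_t}\Big)^{3/4}=4u_t\Big(\frac{c_t}{w_t^2}\Big)^{3/4}\le u_t+\frac{3u_tc_t}{w_t^2}.
\]
Substituting $r_t=c_t-j_t(f_t)$ gives $\frac{c_t}{w_t}\big(1-\frac{3u_t}{w_t}\big)\le\frac{j_t(f_t)}{w_t}+u_t$.
Finally, $u_t/w_t\le1/6$ implies $\frac1{w_t+6u_t}\le\frac1{w_t}\big(1-\frac{3u_t}{w_t}\big)$, which proves \eqref{eq:s2}.

\medskip\noindent\emph{Step 3: the cost of changing the smoothing.}
We have $j_t(f_t)=j_t(f)+F_t(z_t)+(t-1)F_t(\bar z_{t-1})-tF_t(\bar z_t)$.
Divide by $w_t\ge g_t$, use \eqref{eq:w}, regroup, and drop the last term, which is nonpositive:
\[
\sum_t\frac{j_t(f_t)}{w_t}\le\sum_t\left(\frac{j_t(f)}{g_t}+\frac{u_t}2\right)+\sum_{t<T}t\left(\frac{F_{t+1}(\bar z_t)}{w_{t+1}}-\frac{F_t(\bar z_t)}{w_t}\right).
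\]
If $\tau_{t+1}\le\tau_t$ then $F_{t+1}\le F_t$.
Otherwise $f_{t+1}$ is a Gaussian smoothing of $f_t$, so $F_{t+1}-F_t\le e_{t+1}-e_t$.
In both cases $F_{t+1}-F_t\le Pd(n_{t+1}^2-n_t^2)/(2(t+1)^2)$.
Using $\frac1{w_t}\ge\frac t{(t+1)w_{t+1}}$ and then \eqref{eq:w}, the $t$th term of the last sum is at most
\begin{align*}
\frac{tF_{t+1}(\bar z_t)+t^2\big(F_{t+1}(\bar z_t)-F_t(\bar z_t)\big)}{(t+1)w_{t+1}}
&\le\frac{u_{t+1}}2+\frac{\sqrt{Pd}}2\cdot\frac{n_{t+1}^2-n_t^2}{n_{t+1}^{3/2}}\\
&\le\frac{u_{t+1}}2+2\sqrt{Pd}\,\big(\sqrt{n_{t+1}}-\sqrt{n_t}\big),
\end{align*}
where the second line uses $a^4-b^4\le4a^3(a-b)$.
Let $Z=\sqrt P(dT)^{1/4}$.
Since $\sqrt{Pdn_T}\le Z$,
\begin{equation}\label{eq:s3}
\sum_t\frac{j_t(f_t)}{w_t}\le\sum_t\left(\frac{j_t(f)}{g_t}+u_t\right)+2Z .
\end{equation}
Combining \eqref{eq:s1}, \eqref{eq:s2}, and \eqref{eq:s3} with $h_t=g_t+12u_t$ gives
\[
\sum_t\left(\frac{b_t}{h_t}+h_t\right)\le\sum_t\left(\frac{j_t(f)}{g_t}+g_t\right)+15\sum_tu_t+2Z .
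\]
The result follows from \eqref{eq:base}, $\sum_tu_t\le4Z$, and $\sqrt P\le Z$.
\end{proof}

\begin{Lem}\label{lem:extend}
Suppose $\|\nabla^2\phi\|_2\le S$ on $\K$, and let $\tilde S=S\log(eT)$.
There is a convex $f:\R^d\to\R$ with an $\tilde S$-Lipschitz gradient such that $\phi-\tilde SK^2/T^2\le f\le\phi$ on $\K$.
\end{Lem}
\begin{proof}
We use the conjugate construction for smooth convex interpolation \citep{taylor2017smooth}.
For $x,z\in\K$ let $v=x-z$ and $q(s)=v^\top\nabla^2\phi(z+sv)v\le SK^2$, so that $B_\phi(x\|z)=\int_0^1(1-s)q(s)ds$.
Splitting the integral below at $1-\frac1{eT}$ and applying Cauchy--Schwarz to the first part gives
\[
\|\nabla\phi(x)-\nabla\phi(z)\|_2\le\int_0^1\sqrt{Sq(s)}\,ds\le\sqrt{\tilde SB_\phi(x\|z)}+\frac{SK}{eT}.
\]
Hence $\|\nabla\phi(x)-\nabla\phi(z)\|_2^2/(2\tilde S)\le B_\phi(x\|z)+\tilde SK^2/T^2$.
Let $f$ be the convex conjugate of
\[
\psi(y)=\max_{x\in\K}\ \langle y,x\rangle-\phi(x)+\frac{\|y-\nabla\phi(x)\|_2^2}{2\tilde S}.
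\]
Since $\psi$ is $1/\tilde S$-strongly convex, $f$ has an $\tilde S$-Lipschitz gradient.
For $z\in\K$ we have $\psi(y)\ge\langle y,z\rangle-\phi(z)$ for all $y$, so $f(z)\le\phi(z)$.
Taking $y=\nabla\phi(z)$ in the definition of the conjugate gives
\[
f(z)\ge\phi(z)+\min_{x\in\K}\left(B_\phi(x\|z)-\frac{\|\nabla\phi(x)-\nabla\phi(z)\|_2^2}{2\tilde S}\right)\ge\phi(z)-\frac{\tilde SK^2}{T^2}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Rescaling space preserves $SK^2$, so we may assume $K=2$.
Set $G_\theta=G$, $C_\theta=0$, and $\sigma=G\sqrt m$.
Instances of lower dimension are embedded in $\R^d$ by ignoring the remaining coordinates.

Suppose the targets are i.i.d.\ across tasks and $v^2=\E\phi_\theta(z_t^\theta)-\phi_\theta(\E z_t^\theta)$ is the same for all $\theta$.
Then $\E B_\theta(z_t^\theta\|x)\ge v^2$ for every $x$, so every choice of $(x,\eta,\theta)$ has expected loss at least $2\sigma v$.
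By \eqref{eq:comp}, every learner satisfies
\begin{equation}\label{eq:iid}
\E\Reg_T\ge2\sigma T\big(v-\E\min_\theta V_\theta\big),
\end{equation}
and some fixed sequence of targets attains this bound.
For part~(i) we use two instances.

\medskip\noindent\emph{The cost of tuning.}
Let $\phi_\theta(x)=D^2x^2/4$ and $\K_\theta=[0,2]$, so that $B_\theta\le D^2$ and $\phi_\theta''=D^2/2\le S$.
Independently over $t$ and $\theta$, let $z_t^\theta=2$ with probability $p=\frac12\min\{1,\frac{\log2k}T\}$, and $z_t^\theta=0$ otherwise.
Then $v^2=D^2p(1-p)\ge D^2p/2$ and $\E V_\theta^2\le v^2$.
All targets of a given $\theta$ are zero with probability $(1-p)^T\ge e^{-2pT}\ge\frac1{2k}$.
So $\min_\theta V_\theta>0$ with probability at most $e^{-1/2}$, and Cauchy--Schwarz gives $\E\min_\theta V_\theta\le e^{-1/4}v$.
By \eqref{eq:iid},
\begin{equation}\label{eq:lb1}
\E\Reg_T\ge\frac\sigma5\min\big\{DT,\,D\sqrt{T\log2k}\big\}.
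\end{equation}

\noindent\emph{The cost of initializing.}
Here all $\theta$ are identical.
Let $n=\min\{d,T\}$ and $\tau=1/(4\sqrt{nT})$, let $\K$ be the unit $\ell_1$ ball of $\R^n$, and define
\begin{equation}\label{eq:vshape}
\phi(x)=\kappa\sum_{a=1}^n\chi(x(a)),\qquad\chi(u)=\sqrt{u^2+\tau^2}-\tau,\qquad\kappa=\tfrac14\min\{D^2,SK^2\tau\}.
\end{equation}
We have $|u|-\tau\le\chi(u)\le|u|$, $|\chi'|\le1$, and $0<\chi''\le1/\tau$.
Thus the Hessian has norm at most $S$ everywhere, and $B_\phi(x\|y)\le\langle\nabla\phi(x)-\nabla\phi(y),x-y\rangle\le4\kappa\le D^2$ on $\K$.
Let $z_t$ be a uniformly random vertex of $\K$.
Then $v^2=\kappa\chi(1)\le\kappa$ and $V^2=v^2-\phi(\bar z_T)$, so $v-V\ge\phi(\bar z_T)/(2\sqrt\kappa)$.

A coordinate $X$ of $T\bar z_T$ has $\E X^2=T/n\ge1$ and $\E X^4\le T/n+3(T/n)^2\le4(T/n)^2$.
By H\"older's inequality, $\E|X|\ge(\E X^2)^{3/2}/(\E X^4)^{1/2}\ge\frac12\sqrt{T/n}=2\tau T$.
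Hence $\E\phi(\bar z_T)\ge\kappa n\tau$, and \eqref{eq:iid} gives
\begin{equation}\label{eq:lb2}
\E\Reg_T\ge\frac\sigma4\sqrt{\kappa nT}\ge\frac\sigma{16}\min\big\{DT,\,D\sqrt{dT},\,K\sqrt{ST},\,K\sqrt S(dT)^{1/4}\big\}.
\end{equation}
The minima in \eqref{eq:lb1} and \eqref{eq:lb2} sum to at least $\mathcal R$, so the larger of the two bounds is at least $\sigma\mathcal R/32$.

\medskip
For part~(ii), use \eqref{eq:vshape} with $n=1$ and $\tau=1/(20T)$.
Let $z_1=1/2$ and $z_t=(-1)^{t-1}$ for $t\ge2$.
For $t\ge2$ the point $x=\bar z_{t-1}$ has sign opposite to $z_t$, and $|x|=\frac1{2(t-1)}\ge10\tau$.
Since $|x\chi'(x)|\ge\chi(x)$, we get $B_\phi(z_t\|x)\ge\kappa(\chi(1)+|\chi'(x)|)\ge1.96\kappa$.
Each such task therefore costs at least $2.8\sigma\sqrt\kappa$ at any step-size.
On the other hand $V^2\le\kappa$.
For $T\ge7$ the regret is thus at least $\sigma\sqrt\kappa\,(2.8(T-1)-2T)\ge0.4\sigma T\sqrt\kappa$, which has the stated order.
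\end{proof}

The first instance gives each $\theta$ its own target.
This is not essential when $1\le n=\lfloor\log_2k\rfloor\le d$.
On the unit $\ell_1$ ball of $\R^n$, take the globally $S$-smooth regularizers $\phi_\theta(x)=\frac{D^2}4\sum_a(\theta(a)x(a))_+^2$ for $\theta\in\{\pm1\}^n$.
Let the common target be a uniform vertex with probability $p=\min\{1,n/T\}$ and $0$ otherwise, so that $v^2=D^2p/8$.
If $N_a^\pm$ counts the targets equal to $\pm\mathbf e_a$, then $\E\min\{N_a^+,N_a^-\}\le\E N_a^+N_a^-\le(\frac{pT}{2n})^2$.
Hence $\E\min_\theta V_\theta^2\le\frac{D^2n}{4T}(\frac{pT}{2n})^2\le v^2/2$, and \eqref{eq:iid} gives regret at least $\frac15\sigma D\min\{T,\sqrt{nT}\}$.

\section{Proof of Theorem~\ref{thm:mab}}

\begin{proof}
We may assume $\gamma\le1$, since otherwise the second term of \eqref{eq:mab} exceeds $m$.
As $\varphi_\beta''(u)\le\beta d^{1-\beta}/u$, the divergence $B_\beta$ is at most $\beta d^{1-\beta}$ times the KL-divergence, which is at most $\log(d/\varepsilon)$ on $\K_\beta$.
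So our choice of $D_\beta$ is valid, and $\Lambda^2=d\log(2dmT)$.

\medskip\noindent\emph{Within a task.}
Up to an affine function, $R_t(x)=\sum_ar(x(a))$ with $r=\sum_\beta p_t(\beta)\varphi_\beta/\eta_t^\beta$.
The function $r$ is continuous on $[0,1]$ and $r'(u)\to-\infty$ as $u\to0$, so the iterates have positive coordinates.
Moreover $r''$ is decreasing, and Jensen's inequality gives
\[
\frac1{r''(u)}\le u\sum_\beta p_t(\beta)\frac{\eta_t^\beta}\beta\max\Big\{u,\frac1d\Big\}^{1-\beta}.
\]
Apply Claim~\ref{clm:ftrl} with comparator $z_t$.
In its $i$th summand, coordinate $a$ contributes a positive amount only if $x_{t,i+1}(a)<x_{t,i}(a)$.
Because $r''$ is decreasing, it then contributes at most $\min\{\hat\ell_{t,i}(a),\hat\ell_{t,i}(a)^2/(2r''(x_{t,i}(a)))\}$.
Since $x_{t,i}(a)\hat\ell_{t,i}(a)\le1$, this is at most $\omega_{t,i}(a)\hat\ell_{t,i}(a)$, where
\[
\omega_{t,i}(a)=\min\Big\{1,\ \sum_\beta p_t(\beta)\frac{\eta_t^\beta}{2\beta}\max\Big\{x_{t,i}(a),\frac1d\Big\}^{1-\beta}\Big\}.
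\]
On the simplex, $\sum_a\max\{x(a),1/d\}^{1-\beta}\le\sum_ax(a)^{1-\beta}+d^\beta\le2d^\beta$.
Hence $\sum_a\omega_{t,i}(a)\le\sum_\beta p_t(\beta)\eta_t^\beta G_\beta^2$.

Let $z_t^\ast=(1-\varepsilon)\mathbf e_{a_t^\ast}+\varepsilon\mathbf 1/d$.
The definition of $\hat a_t$ gives $\sum_i\langle\hat\ell_{t,i},z_t\rangle\le\sum_i\langle\hat\ell_{t,i},z_t^\ast\rangle$, and that of the estimators gives $\ell_{t,i}(a_{t,i})=\langle\hat\ell_{t,i},x_{t,i}+\gamma\mathbf 1\rangle$.
Therefore
\[
\sum_i\ell_{t,i}(a_{t,i})\le R_t(z_t)+\sum_i\langle c_{t,i},\hat\ell_{t,i}\rangle,\qquad c_{t,i}=z_t^\ast+\omega_{t,i}+\gamma\mathbf 1\in[0,3]^d .
\]

\noindent\emph{Across tasks.}
\citet[Lemma~1]{neu2015explore} shows that if the vectors $c'_{t,i}\in[0,2\gamma]^d$ are determined before $a_{t,i}$ is drawn, then $\sum_{t,i}\langle c'_{t,i},\hat\ell_{t,i}-\ell_{t,i}\rangle\le\log\frac1\delta$ with probability at least $1-\delta$.
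We apply this once, over all $mT$ rounds, with $c'_{t,i}=2\gamma c_{t,i}/3$.
This is permitted because $a_t^\ast$ is fixed when task $t$ begins.
On the resulting event,
\[
\sum_{t,i}\big(\ell_{t,i}(a_{t,i})-\ell_{t,i}(a_t^\ast)\big)\le\sum_{t,\beta}p_t(\beta)U_t(x_t^\beta,\eta_t^\beta,\beta)+(\varepsilon+\gamma d)mT+\frac3{2\gamma}\log\frac1\delta .
\]
The last two terms sum to $\frac12+\frac52\sqrt{dmT\log(1/\delta)}$.
Theorem~\ref{thm:meta} holds for every sequence of targets, so it bounds the first term by
\[
2T\sqrt m\min_{\beta\in\Theta}G_\beta V_\beta+\Lambda\sqrt{mT}\big(3\sqrt{\log2k}+12\sqrt d\big).
\]

\noindent\emph{The comparator.}
The function $x\mapsto-H_\beta(x)-\phi_\beta((1-\varepsilon)x+\varepsilon\mathbf 1/d)$ is convex on $\triangle$, because $(1-\varepsilon)^2\varphi_\beta''((1-\varepsilon)u+\varepsilon/d)\le\beta u^{\beta-2}$.
Jensen's inequality at the vertices $\mathbf e_{\hat a_t}$, where $H_\beta$ vanishes, gives $V_\beta^2\le\hat H_\beta$.
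Next, $\hat H_\beta=\sum_{a:\hat\mu(a)>0}\hat\mu(a)\int_1^{1/\hat\mu(a)}s^{-\beta}ds$ is nonincreasing in $\beta$.
So rounding $\beta$ up to the grid multiplies $\sqrt{\hat H_\beta d^\beta/\beta}$ by at most $d^{1/(2k)}\le1+1/\sqrt T$.
The infimum of this quantity is at most $2\sqrt d$, as is seen at $\beta=1/2$, so rounding adds at most $4\sqrt{dmT}$ to the total regret.
Dividing by $T$ and using $\log2k=\BigO(d+\log T)$ completes the proof.
\end{proof}

\begin{Clm}\label{clm:ftrl}
Let $R\ge0$ be convex on a convex set and differentiable on its relative interior.
Suppose that for each $i$ the point $y_i$ lies in the relative interior and minimizes $\Phi_i=R+\sum_{j<i}\langle\hat\ell_j,\cdot\rangle$.
Then for every $z$ in the set,
\[
\sum_{i=1}^m\langle\hat\ell_i,y_i-z\rangle\le R(z)+\sum_{i=1}^m\left(\langle\hat\ell_i,y_i-y_{i+1}\rangle-B_R(y_{i+1}\|y_i)\right).
\]
\end{Clm}
\begin{proof}
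This is the standard argument.
First-order optimality gives $\Phi_{i+1}(y_{i+1})-\Phi_i(y_i)=\langle\hat\ell_i,y_{i+1}\rangle+B_R(y_{i+1}\|y_i)$.
Sum over $i$, and use $\Phi_1(y_1)\ge0$ and $\Phi_{m+1}(y_{m+1})\le\Phi_{m+1}(z)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:blo}}

\begin{proof}
Write $\|v\|_y^2=v^\top\nabla^2\phi(y)v$.
We use two facts about self-concordant functions \citep[Theorems~4.1.5 and~4.1.7]{nesterov2004intro}.
For $y$ in the interior of $\K$, every $x$ with $\|x-y\|_y\le1$ lies in $\K$; and $B_\phi(x\|y)\ge s-\log(1+s)$ with $s=\|x-y\|_y$.
By the first fact the plays are feasible.
Since $\E v_i=0$ and $\E v_iv_i^\top=I_d/d$, the conditional means of $x_{t,i}$ and $\hat\ell_{t,i}$ are $y_i$ and $\ell_{t,i}$.
Also, $\hat\ell_{t,i}$ has norm at most $d$ in the dual of $\|\cdot\|_{y_i}$.

Condition on the start of task $t$.
If $\eta_td>1/2$, then $U_t(x_t,\eta_t)\ge4\eta_td^2m\ge2m$, which bounds the regret on the task.
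Otherwise apply Claim~\ref{clm:ftrl} with $R=B_\phi(\cdot\|x_t)/\eta_t$ and comparator $z_t$.
Each summand is at most
\[
\sup_{s\ge0}\left(ds-\frac{s-\log(1+s)}{\eta_t}\right)=\frac{-\eta_td-\log(1-\eta_td)}{\eta_t}\le\eta_td^2,
\]
so $\sum_i\langle\hat\ell_{t,i},y_i-z_t\rangle\le U_t(x_t,\eta_t)$.
The point $z_t^\ast=x_0+(x_t^\ast-x_0)/(1+\varepsilon)\in\K_\varepsilon$ is fixed at the start of the task, and it loses at most $2\varepsilon$ per round more than $x_t^\ast$.
By unbiasedness and the optimality of $z_t$,
\[
\E\sum_i\langle\ell_{t,i},x_{t,i}-x_t^\ast\rangle\le2\varepsilon m+\E\sum_i\langle\hat\ell_{t,i},y_i-z_t^\ast\rangle\le2\varepsilon m+\E U_t(x_t,\eta_t).
\]
The outer inequality thus holds in both cases.
Sum over $t$, and apply Theorem~\ref{thm:meta} and \eqref{eq:comp} with $k=1$ and $G=2d$ inside the expectation.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ball}]
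The set $\K_\varepsilon$ is the ball of radius $r$ and $\|z_t\|_2=r$, so $\hat V_\varepsilon^2=\log\frac{1-\|\bar z_T\|_2^2}{1-r^2}$.
On this ball $\|\nabla\phi\|_2\le2r/(1-r^2)$.
Hence $B_\phi(x\|y)\le\langle\nabla\phi(x)-\nabla\phi(y),x-y\rangle\le8r^2/(1-r^2)\le4/\varepsilon$, and we may take $D_\varepsilon=2\sqrt m$ in Theorem~\ref{thm:blo}.
\end{proof}

\end{document}
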